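# The Price of Integrating Out the Actions in Conformal Off-Policy Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal off-policy prediction (COPP) uses weights from which the actions have been integrated out, and it is valid when these weights are correct. We determine how much logged data is needed when their correctness is in doubt. We consider $S$ contexts with a known distribution, an unknown behavioural policy with overlap, and a target policy on $K$ actions. Given a finite list containing the exact weights, valid sets of near-oracle length take $\Theta(S^{1-1/\max(K,2)})$ rounds. Double robustness with respect to the weights and the target quantiles takes $\Theta(S^{1-1/(K+1)})$ rounds. Both statements hold at sufficiently fine fixed accuracy, even if the two policies are arbitrarily close. If the target leaves some action unused and the overlap constant is small enough, then below these thresholds every valid method is, in the worst case, almost as uninformative as one that ignores the data. A list containing the target outcome law can be polynomially cheaper to use, because its exponent depends only on the actions that carry most of the target's mass.

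## 1 Introduction

A prediction set for the outcome of a new policy must usually be built from data logged under an old one. Taufiq et al. [1] address this with COPP, which reweights the logged outcomes by the ratio $w(x,y)$ of the outcome densities under the two policies. This ratio does not involve the action, so COPP handles stochastic target policies and uses every calibration point.

However, $w$ is rarely known, and [1] leaves two questions about it open. First, the authors show that the weights can be right when the outcome model is wrong, and they suggest learning the weights directly. Their proposal uses the behavioural policy. If that policy is unknown, is a good model of the weights enough? Second, they remark that their conditional coverage result is not doubly robust, in contrast with that of Lei and Candès [2]. Can another method succeed whenever either the weights or the target quantiles are right?

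In this paper, we show that both tasks require a sample size polynomial in the number of contexts, and we find the exact exponents. Our contributions are as follows.

(i) For a known context distribution, we give procedures with finite-sample coverage for both tasks, and for a third task in which the target outcome law lies in a known list.

(ii) We prove matching lower bounds against all procedures. For the first two tasks they hold under arbitrarily good overlap at fine accuracy. They also hold at every nontrivial accuracy if the overlap constant is small and the target leaves an action unused.

(iii) In the latter regime we separate weights from outcome laws. For a nearly greedy target on $K\ge2$ actions, a list of target laws needs $O(1)$ rounds, while a list of two weight functions needs order $S^{1-1/K}$.

### 1.1 Problem Setup

The contexts are $\{1,\dots,S\}$, with known distribution $P_X$. Outcomes lie in $[0,1]$, and there are finitely many actions, at least two. We observe $n$ i.i.d. rounds with $X\sim P_X$, $A\sim\pi^b(\cdot\mid X)$ and $Y\sim P(\cdot\mid X,A)$.

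The known target policy has the same nonzero probabilities $\pi_1\ge\dots\ge\pi_K$ in every context, as an $\varepsilon$-greedy policy does. After relabelling within each context, it plays action $a\le K$ with probability $\pi_a$. Any other action is called *spare*.

The pair $(\pi^b,P)$, called an *instance*, is unknown. We assume overlap: $\pi^b(a\mid x)\ge\eta>0$ for all $x$ and all $a\le K$. Write

$$P^*_x=\sum_{a\le K}\pi_aP(\cdot\mid x,a),\qquad P^b_x=\sum_a\pi^b(a\mid x)P(\cdot\mid x,a),\qquad w(x,\cdot)=\frac{dP^*_x}{dP^b_x}\le\frac1\eta .$$

We write $P^*_x\phi$ and $P^b_x\phi$ for integrals of $\phi(x,\cdot)$.

A given score $s$ defines the sets $C_t(x)=\{y:s(x,y)\le t\}$. Let $F(t)$ be the coverage of $C_t$ under the target policy. We assume $F$ is continuous and put $t_\beta=\inf\{t:F(t)\ge\beta\}$. Let $|C|$ be the Lebesgue measure of $C(X)$, averaged over $X$. Given $0<g<\alpha<1$ and $\delta>0$, we want a possibly randomized set $\hat C$ with

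$$\mathbb P\big(Y\in\hat C(X)\big)\ge1-\alpha\qquad\text{and}\qquad \mathbb E|\hat C|\le|C_{t_{1-\alpha+g}}|+\delta, \tag{1}$$

where $(X,Y)$ is a new draw under the target policy. Thus $\hat C$ is valid and competes in length with an oracle that covers slightly more. It need not have the form $C_t$.

The procedure receives one of three kinds of *advice*, where $N\ge2$ is fixed.

- **Weights (W).** Functions $w_1,\dots,w_N$, one of which equals $w$.
- **Double robustness (DR).** A function $v$ and an interval $[q_{lo}(x),q_{hi}(x)]$. Either $v=w$, or the interval leaves $P^*_x$-mass $\alpha/2$ on each side for every $x$. As in [1], the score is $\max\{q_{lo}(x)-y,\ y-q_{hi}(x)\}$.
- **Laws (L).** Kernels $Q_1,\dots,Q_N$, one of which equals $x\mapsto P^*_x$. The sampling-based baseline of [1] forms its intervals from such a kernel.

Let $n_{\rm W}(S)$ be the least $n$ such that, for every $P_X$, score and advice of kind W, some procedure satisfies (1) on all instances consistent with the advice. Define $n_{\rm DR}(S)$ and $n_{\rm L}(S)$ likewise. Constants may depend on $\pi,N,\alpha,g,\delta,\eta$, but never on $S$.

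## 2 Background

COPP applies weighted conformal prediction [3] with weights $w(x,y)$. With exact weights its coverage is at least $1-\alpha$. With normalized estimated weights $\hat w$, the guarantee in [1] drops by $\frac12\mathbb E_b|\hat w-w|$, where $\mathbb E_b$ denotes expectation over a logged round. The guarantee does not say how to find out whether this error is small.

We use a simple version of weighted calibration. Candidate weights are truncated to $[0,1/\eta]$, which leaves a correct candidate unchanged. For a candidate $v$, put

$$\hat F_v(t)=\frac1n\sum_{i=1}^n v(X_i,Y_i)\mathbf 1\{s(X_i,Y_i)\le t\},\qquad \hat t(v)=\inf\{t:\hat F_v(t)\ge1-\alpha\},$$

with $\inf\emptyset=\infty$. Since $F$ is continuous,

$$|F(\hat t(v))-(1-\alpha)|\le\|\hat F_v-F\|_\infty\le\mathbb E_b|v-w|+\|\hat F_v-\mathbb E\hat F_v\|_\infty. \tag{2}$$

The last term has expectation $O(1/(\eta\sqrt n))$, by the Dvoretzky–Kiefer–Wolfowitz inequality applied to each level set of $v$.

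## 3 Checking the Advice on Repeated Contexts

Call $\Psi$ a *functional of degree $k$* if

$$\Psi=\mathbb E\,H\big(X;(A_1,Y_1),\dots,(A_k,Y_k)\big),$$

where $H$ is known and bounded, and the $k$ pairs are independent logged draws at the same context $X\sim P_X$. Lemma 1 in the appendix estimates such a functional from $O(S^{1-1/k})$ rounds.

Put $B_k(x)=\prod_{a\le k}\pi^b(a\mid x)$, which lies in $[\eta^k,1]$ for $k\le K$. The basic identity is

$$\mathbb E\Big[\mathbf 1\{A_1=1,\dots,A_k=k\}\sum_{a\le k}\pi_a\phi(x,Y_a)\,\Big|\,X=x\Big]=B_k(x)\sum_{a\le k}\pi_a\int\phi(x,y)P(dy\mid x,a).$$

For $k=K$, the right side is $B_K(x)P^*_x\phi$. The factor $B_K$ is unknown but positive, so we build statistics whose sign reveals wrong advice. Below, hats denote estimates and $\epsilon$ is a small constant.

**Weights.** With $0/0=0$, define

$$R_j=\mathbb E\big[(P^b_Xw_j-1)^2\big],\qquad \Psi_{jl}=\mathbb E\Big[B_K(X)\,P^*_X\frac{w_l-w_j}{w_l+w_j}\Big],$$

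$$M_j=\max_l\big\{2\Psi_{jl}+\sqrt{R_j}-\sqrt{R_l}\big\}.$$

Here $R_j$ has degree $2$ and $\Psi_{jl}$ has degree $K$. Estimate $M_j$ by substitution, truncating the estimates of $R_j$ at zero. Let $\hat\jmath$ minimize $\hat M_j$, and set $\hat t=\hat t(w_{\hat\jmath})$.

**Double robustness.** With $\phi=\mathbf 1\{s\le0\}-(1-\alpha)$, define the functional

$$\Psi=\mathbb E\big[B_K(X)\cdot P^*_X\phi\cdot P^b_X(v\phi)\big],$$

of degree $K+1$. Set $\hat t=0$ if $\hat\Psi\le\epsilon$, and $\hat t=\hat t(v)$ otherwise.

**Laws.** Let $\tau_k=\sum_{a>k}\pi_a$, and take the least $k\ge1$ with $\tau_k\le g$. Let $\mathrm{tv}_{jl}(x)$ be the total variation distance between $Q_j(\cdot\mid x)$ and $Q_l(\cdot\mid x)$. Choose a set $E=E_{jl}(x)$ with $Q_l(E\mid x)-Q_j(E\mid x)=\mathrm{tv}_{jl}(x)$. The functional

$$\Lambda_{jl}=\mathbb E\Big[\mathbf 1\{\mathrm{tv}_{jl}(X)>\tau_k\}\,B_k(X)\Big(\sum_{a\le k}\pi_aP(E\mid X,a)-Q_j(E\mid X)\Big)\Big]$$

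has degree $k$. Retain each $j$ with $\max_l\hat\Lambda_{jl}\le\epsilon$. For each retained $j$, compute the $(1-\alpha+g)$-quantile of the score under $P_X\times Q_j$. Let $\hat t$ be the smallest of these, or $\infty$ if none is retained.

**Output.** In all three cases, return $[0,1]$ with probability $2\zeta/\alpha$ and $C_{\hat t}$ otherwise, where $\zeta$ is a small constant. This step makes the coverage guarantee hold in finite samples.

## 4 Theoretical Guarantees

Define

$$k_{\rm W}=\max(K,2),\qquad k_{\rm DR}=K+1,\qquad k_{\rm L}=\min\{k\ge1:\tau_k\le g\}.$$

All proofs are in Appendix A.

### 4.1 Upper Bounds

**Proposition 1.** *For all $\pi,N,\alpha,g,\delta,\eta$ as in Section 1.1, there is a constant $C$ such that, for all $S$,*

$$n_{\rm W}(S)\le CS^{1-1/k_{\rm W}},\qquad n_{\rm DR}(S)\le CS^{1-1/k_{\rm DR}},\qquad n_{\rm L}(S)\le CS^{1-1/k_{\rm L}}.$$

### 4.2 Lower Bounds

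The rule that returns $[0,1]$ with probability $1-\alpha$, and the empty set otherwise, satisfies (1) with $\delta=1-\alpha$. It uses no data. For W and DR, any improvement on this value of $\delta$ can already cost the full sample size of Proposition 1.

**Proposition 2 (Coarse accuracy).** *Fix $\pi$ and $0<g<\alpha<1$.*

*(a) Suppose there is a spare action. For every $\delta\in(0,1-\alpha)$ there are $\eta,c>0$ such that, for all large $S$,*

$$n_{\rm W}(S)\ge cS^{1-1/k_{\rm W}},\qquad n_{\rm DR}(S)\ge cS^{1-1/k_{\rm DR}}.$$

*(b) If $k_{\rm L}\ge2$, there are $\delta,\eta,c>0$ such that $n_{\rm L}(S)\ge cS^{1-1/k_{\rm L}}$ for all large $S$.*

The overlap constant in Proposition 2 may be small, though it does not depend on $S$. The next result shows that poor overlap is not the source of the exponents. It also covers targets with full support.

**Proposition 3 (Good overlap).** *Fix $\pi$, $\alpha$ and $\xi\in(0,1)$, and let $\eta\le(1-\xi)\pi_K$. There is $c>0$ such that, for all sufficiently small $g,\delta>0$ and all large $S$,*

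$$n_{\rm W}(S)\ge cS^{1-1/k_{\rm W}},\qquad n_{\rm DR}(S)\ge cS^{1-1/k_{\rm DR}},$$

*and, if $K\ge2$, $n_{\rm L}(S)\ge cS^{1-1/K}$. These bounds hold even if the procedure is told that $\pi^b(a\mid x)\ge(1-\xi)\pi_a$ for all $x$ and $a\le K$.*

**Are weights easier to use than outcome laws?** Take a target on $K\ge2$ actions with $\pi_1\ge1-g$, and suppose there is a spare action. For every $\delta<1-\alpha$ and small enough $\eta$, Propositions 1 and 2 give

$$n_{\rm L}(S)=O(1),\qquad n_{\rm W}(S)=\Theta(S^{1-1/K}).$$

With a list of laws, actions that the target rarely plays can be ignored. With a list of weights, every one of them enters the exponent.

**Remark.** In all our lower bounds, the advice consists of two objects that depend on neither $x$ nor $S$. If $X$ is uniform on $[0,1]$, the same proofs apply to a partition into $S$ equal cells, for any $S$. Under the conditions of Proposition 2 or 3, no finite sample size then achieves (1) for W or DR.

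## 5 Related Work

**Conformal prediction.** Lei and Candès [2] and Yang et al. [4] obtain double robustness with propensity-based weights. Zhang et al. [5] and Wan et al. [6] treat stochastic targets using a known or estimated behavioural policy. In particular, [6] bounds the coverage loss by $O(\sqrt{\log N/n})$ when $\pi^b$ lies in a list of size $N$. Our results show that no bound free of $S$ is available for a list of COPP weights without giving up near-oracle length. The impossibility results of [4, 7] concern an unknown shift with no such advice. Recent work gives minimax calibration rates under known covariate shift [8] and limit theory with estimated weights [9].

**Many discrete contexts.** The closest work we know is that of Zeng et al. [10] on average treatment effects. They prove an error lower bound of order $S/(n\log n)$ in the unrestricted model. They also show that $n\gg\sqrt S$ suffices for a binary treatment with a homogeneous effect. Their lower bound for the unrestricted model does not apply here, since our hard instances must satisfy the advice exactly in every context. Our Lemma 1 is a degree-$k$ analogue of their second-order estimator for a known covariate distribution.

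Hiding confounding in a rough behavioural policy goes back to Robins and Ritov [11]. Foster et al. [12] prove an $\Omega(S^{1/3})$ bound for offline reinforcement learning with two candidate action-value functions. Their construction relies on state transitions.

**Techniques.** The duality between moment matching and polynomials is standard [13]. Thresholds of the form $S^{1-1/k}$, arising from $k$-fold repeats, are familiar in property estimation [14]. Our test for laws adapts Scheffé's test [15], and the bounded ratio in $\Psi_{jl}$ comes from robust testing [16]. The new part is to identify the exact degree for each kind of advice, including its dependence on the accuracy.

## 6 Toy Example

Let the target be uniform on two actions, and let $I$ be an interval. Outcomes are uniform inside $I$ and uniform outside it. In world 0, every context has type O. In world 1, each context is independently given type A or B with equal probability.

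| Type | Behavioural policy | $P(Y\notin I\mid x,a)$ for $a=1,2$ | Logged coverage of $I$ | Target coverage of $I$ |
|---|---|---|---|---|
| O | $(0.5,\ 0.5)$ | $(0.10,\ 0.10)$ | 90% | 90% |
| A | $(0.1,\ 0.9)$ | $(0.55,\ 0.05)$ | 90% | 70% |
| B | $(0.9,\ 0.1)$ | $(0.05,\ 0.55)$ | 90% | 70% |

In world 0, $w\equiv1$. In world 1, $w=7/9$ on $I$ and $w=3$ off $I$, in every context. The joint laws of $(A,Y)$ under types A and B average to the law under type O. The data therefore cannot favour either weight function until some context repeats, which takes order $\sqrt S$ rounds for uniform contexts.

## 7 Conclusion and Limitations

We have found the exponents of $S$ that govern choosing COPP's weights from a list and making the method doubly robust. Both grow with the number of actions in the support of the target.

There are several limitations. First, the upper bounds use a known $P_X$, although the lower bounds hold with or without it. Second, we have not optimized the dependence on parameters other than $S$, and the overlap constant in Proposition 2 is not explicit. Third, the lower bounds concern procedures given only the stated advice. They do not apply to a procedure that also has a correct model of $\pi^b$ or of $P(y\mid x,a)$. Finally, they are worst-case statements and do not rule out consistency on a fixed instance.

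## References

[1] M. F. Taufiq, J.-F. Ton, R. Cornish, Y. W. Teh, A. Doucet. Conformal off-policy prediction in contextual bandits. NeurIPS, 2022.

[2] L. Lei, E. Candès. Conformal inference of counterfactuals and individual treatment effects. JRSS B, 2021.

[3] R. Tibshirani, R. Barber, E. Candès, A. Ramdas. Conformal prediction under covariate shift. NeurIPS, 2019.

[4] Y. Yang, A. Kuchibhotla, E. Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. JRSS B, 2024.

[5] Y. Zhang, C. Shi, S. Luo. Conformal off-policy prediction. arXiv:2206.06711.

[6] Y. Wan, Y. Li, X. Wu. PAC off-policy prediction of contextual bandits. arXiv:2507.16236.

[7] H. Qiu, E. Dobriban, E. Tchetgen Tchetgen. Prediction sets adaptive to unknown covariate shift. arXiv:2203.06126.

[8] R. Isaev, A. Conrad, D. Belomestny, E. Moulines, S. Samsonov. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.

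[9] M. Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.

[10] Z. Zeng, S. Balakrishnan, Y. Han, E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

[11] J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine, 1997.

[12] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. arXiv:2111.10919.

[13] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

[14] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J. Comput., 2009.

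[15] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[16] A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. AISTATS, 2021.

## A Proofs

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $\Psi$ have degree $k$, with $|H|\le1$. For $n\ge2k$ there is an estimator satisfying*

$$\mathbb E(\hat\Psi-\Psi)^2\le C_k\big(n^{-1}+S^{2-2/k}n^{-2}\big).$$

*Proof.* Write $p_x=P_X(x)$, and keep only the contexts with $p_x\ge S^{-1/k}/n$. The others have total mass at most $S^{1-1/k}/n$.

To each ordered $k$-tuple of distinct rounds, assign the value $H/p_x^{k-1}$ if all its contexts equal the same kept $x$, and zero otherwise. Let $\hat\Psi$ be the average over tuples. Its mean is the contribution of the kept contexts to $\Psi$, so its bias is at most $S^{1-1/k}/n$.

Disjoint tuples are independent. Two tuples sharing $j\ge1$ rounds have covariance at most

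$$\sum_{x\text{ kept}}p_x^{2k-j}/p_x^{2k-2}=\sum_{x\text{ kept}}p_x^{2-j}.$$

Such pairs form a fraction $O_k(n^{-j})$ of all pairs. The case $j=1$ contributes $O_k(1/n)$ to the variance. For $2\le j\le k$,

$$n^{-j}\sum_{x\text{ kept}}p_x^{2-j}\le n^{-2}S^{1+(j-2)/k}\le n^{-2}S^{2-2/k}.\qquad\square$$

Now fix $0<\zeta<\min(g,\alpha/2)$ with $\zeta+2\zeta/\alpha\le\delta$, and let $k$ be the degree for the advice at hand. Let $\mathcal G$ be the event that every functional is estimated to within $\epsilon\le1$, and that the last term of (2) is at most $\epsilon$ for every candidate weight function. For any fixed $\epsilon$, Lemma 1 and a union bound give $\mathbb P(\mathcal G)\ge1-\zeta$ once $n\ge CS^{1-1/k}$.

We claim that, for small enough $\epsilon$,

$$F(\hat t)\ge1-\alpha-\zeta\quad\text{and}\quad\hat t\le t_{1-\alpha+g}\qquad\text{on }\mathcal G. \tag{3}$$

This implies (1). The miscoverage is at most $(1-2\zeta/\alpha)(\alpha+2\zeta)\le\alpha$, and the expected excess length is at most $\zeta+2\zeta/\alpha$. Since $\zeta<g$, both parts of (3) hold whenever $|F(\hat t)-(1-\alpha)|\le\zeta$.

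**Weights.** Let $w_\star=w$, and put $\chi_j(x)=P^b_x[(w-w_j)^2/(w+w_j)]$. Writing $2w=(w-w_j)+(w+w_j)$ gives

$$2P^*_x\frac{w-w_j}{w+w_j}=\chi_j(x)-(P^b_xw_j-1).$$

Multiply by $B_K(x)\in[\eta^K,1]$ and average over $x$. By Cauchy–Schwarz,

$$2\Psi_{j\star}+\sqrt{R_j}\ge\eta^K\,\mathbb E\chi_j(X).$$

Since $R_\star=0$ and $\Psi_{\star l}=-\Psi_{l\star}$, it follows that $M_j\ge\eta^K\mathbb E\chi_j(X)$ and $M_\star\le0$.

On $\mathcal G$ we have $|\hat M_j-M_j|\le4\sqrt\epsilon$ for all $j$. The selected index $j=\hat\jmath$ therefore satisfies $\eta^K\mathbb E\chi_j(X)\le8\sqrt\epsilon$. Another application of Cauchy–Schwarz gives

$$(\mathbb E_b|w_j-w|)^2\le(2/\eta)\,\mathbb E\chi_j(X)\le16\sqrt\epsilon/\eta^{K+1}.$$

Now (2) yields (3).

**Double robustness.** If the quantiles are right, then $P^*_x\phi=0$ for all $x$, so $\Psi=0$ and $F(0)=1-\alpha$. If $v=w$, then

$$\Psi=\mathbb E\big[B_K(X)(P^*_X\phi)^2\big]\ge\eta^K\big(F(0)-(1-\alpha)\big)^2.$$

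Hence, on $\mathcal G$, the event $\hat\Psi\le\epsilon$ implies $|F(0)-(1-\alpha)|\le(2\epsilon/\eta^K)^{1/2}$ in either case. If instead $\hat\Psi>\epsilon$, then $\Psi>0$, so $v=w$ and (2) applies. This proves (3).

**Laws.** Let $Q_\star$ be the true kernel. For every set $E$,

$$P^*_x(E)-\tau_k\le\sum_{a\le k}\pi_aP(E\mid x,a)\le P^*_x(E).$$

The right inequality gives $\Lambda_{\star l}\le0$ for all $l$. On $\mathcal G$ the true kernel is therefore retained, and $\hat t\le t_{1-\alpha+g}$.

The left inequality gives $\Lambda_{j\star}\ge\eta^k\,\mathbb E(\mathrm{tv}_{j\star}(X)-\tau_k)_+$. Every retained $j$ thus has $\mathbb E\,\mathrm{tv}_{j\star}(X)\le g+2\epsilon/\eta^k$. Its quantile consequently has true coverage at least $1-\alpha-2\epsilon/\eta^k$. This proves (3). $\square$

### A.2 From Matched Moments to Lower Bounds

Let $P_X$ be uniform. Let $I$ be the interval of length $\gamma$ centred at $1/2$, and let the score be $|y-1/2|$, up to an additive constant. Partition $[0,1]$ into *cells*: the *far* cell $[0,1]\setminus I$, and either $I$ itself or its two halves.

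A *type* $p$ is a joint law of an action and a cell, with the outcome uniform within the cell. It specifies $\pi^b$ and $P$ at one context. Let $\theta(p)$ be the probability of the far cell under the target policy.

**Lemma 2.** *Let $k\ge2$, and let $\nu_0,\nu_1$ be finitely supported priors on types satisfying overlap, with equal moments up to degree $k-1$. Put $\bar\theta_i=\mathbb E_{\nu_i}\theta$. Suppose that for each $\gamma$ one advice is consistent with every instance whose types all lie in the support of $\nu_0$, or all in that of $\nu_1$. If*

$$\bar\theta_0<\alpha-g\qquad\text{and}\qquad\delta<1-\alpha/\bar\theta_1,$$

*then there are $\gamma,c>0$ such that, for large $S$, no procedure satisfies (1) on all these instances with $n\le cS^{1-1/k}$.*

*Proof.* In world $i$, draw the types of the contexts independently from $\nu_i$. Condition on $X_1,\dots,X_n$. If no context occurs $k$ or more times, the law of the data involves only moments of degree at most $k-1$, so it is the same in both worlds. The total variation distance between the worlds is therefore at most $\binom nkS^{1-k}\le c^k$.

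Suppose (1) holds, and let $\varphi$ be the fraction of the far cell covered by $\hat C(X)$ at the test context. With probability at least $1-n/S\ge1-c$, this context does not occur in the data. Its type is then independent of $\varphi$. Validity in world 1 gives $\alpha\ge\bar\theta_1(1-\mathbb E_1\varphi-c)$. Hence

$$\mathbb E_0|\hat C|\ge(1-\gamma)\,\mathbb E_0\varphi\ge(1-\gamma)\big(1-\alpha/\bar\theta_1-c-c^k\big).$$

In world 0, Chebyshev's inequality shows that the average of $\theta$ over contexts is at most $\alpha-g$, except with probability $O(1/S)$. On that event $C_{t_{1-\alpha+g}}\subseteq I$. So (1) gives $\mathbb E_0|\hat C|\le\gamma+\delta+O(1/S)$. The two bounds are incompatible for small $\gamma,c$ and large $S$. $\square$

For DR we always use two cells, with $w\equiv1$ under $\nu_0$ and $\theta$ constant under $\nu_1$. The advice is $v\equiv1$ together with the quantiles of the target law in world 1. That law is symmetric about $1/2$, so the quantile score has the form required above.

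### A.3 Proof of Proposition 2

**Lemma 3.** *Let $V_0,V_1$ be nonempty sets of types in an affine space $\mathcal H$, and let $r\ge1$. Suppose that zero is the only polynomial on $\mathcal H$ of degree at most $r$ that is nonnegative on $V_0$ and nonpositive on $V_1$. Then there are finitely supported priors $\nu_i$ on $V_i$ with equal moments up to degree $r$.*

*Moreover, given $\epsilon\in(0,1)$ and sufficiently close points $p^{(0)}\in V_0$ and $p^{(1)}\in V_1$, the priors can be chosen with $\nu_i(\{p^{(i)}\})\ge1-\epsilon$.*

*Proof.* Let $m(p)$ be the vector of nonconstant monomials of degree at most $r$ in affine coordinates on $\mathcal H$. Put $\mathcal K=\operatorname{conv}m(V_0)-\operatorname{conv}m(V_1)$.

If $0$ is not an interior point of $\mathcal K$, some nonzero linear functional $\ell$ is nonnegative on $\mathcal K$. Then $\inf_{V_0}\ell\circ m\ge\sup_{V_1}\ell\circ m$. Subtracting a constant from $\ell\circ m$ gives a polynomial excluded by the hypothesis. So $0$ is an interior point, which proves the first claim.

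If $p^{(0)}$ and $p^{(1)}$ are close enough, then $\frac{1-\epsilon}{\epsilon}\big(m(p^{(1)})-m(p^{(0)})\big)$ lies in $\mathcal K$. Write it as $\mathbb E_{\nu_0'}m-\mathbb E_{\nu_1'}m$, and take $\nu_i=(1-\epsilon)\delta_{p^{(i)}}+\epsilon\nu_i'$. $\square$

Call a polynomial *separating* if it is nonnegative on $V_0$ and nonpositive on $V_1$. By continuity, it vanishes on $\overline{V_0}\cap\overline{V_1}$. Write the row of a type belonging to action $a$ as $p_a=e_aP_a$. Here $e_a$ is the behavioural probability of $a$, and $P_a$ is a law on cells.

**Part (a): a common step.** We use one spare action, labelled $0$. A type is determined by $p_1,\dots,p_K$ and its cell marginal $f$, through $p_0=f-\sum_{a=1}^Kp_a$. We will let $f$ range over an affine line, so the entries of $p_1,\dots,p_K$ and the position of $f$ on this line are affine coordinates.

For continuous maps $G_0,G_1$ sending positive $f$ to positive probability vectors, let

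$$V_i=\Big\{p\text{ with positive entries}:\ \sum_{a=1}^K\pi_aP_a=G_i(f)\Big\}.$$

Fix $b\in\{1,\dots,K\}$. Consider a point with $p_b=0$, all other entries positive, and

$$\sum_{1\le a\le K,\ a\ne b}\pi_aP_a<G_i(f)\quad\text{entrywise, for }i=0,1. \tag{4}$$

This point lies in both closures. Indeed, define $P_b$ as the right side of (4) minus the left side, divided by $\pi_b$. This is a positive probability vector. Moving $tP_b$ from row $0$ to row $b$ preserves $f$ and gives a point of $V_i$ for small $t>0$.

Condition (4) is open. If some point satisfies it, every separating polynomial therefore vanishes on all of $\{p_b=0\}$. This gives the following fact.

> $(\ast)$ If (4) can be satisfied for each $b$, then every monomial of a separating polynomial contains a variable from each of $p_1,\dots,p_K$.

Also, for any positive $f$, the types with $p_a=tG_i(f)$ for $a=1,\dots,K$ lie in $V_i$ for small $t$. They have the same limit for $i=0,1$ as $t\to0$. We use them as $p^{(0)},p^{(1)}$ in Lemma 3. Fix a small $\epsilon>0$.

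**Weights, $K\ge2$.** Use three cells, with the far cell last. Let

$$f_\lambda=(\lambda/2,\ 1-\lambda,\ \lambda/2),\qquad w_0=(2-2\epsilon,\ 1,\ 2\epsilon),\qquad w_1=(2\epsilon,\ 1,\ 2-2\epsilon).$$

Let $G_i(f_\lambda)$ be the entrywise product $w_if_\lambda$, which sums to one. Every type in $V_i$ has weight function $w_i$.

To satisfy (4), take $0<\lambda<\pi_b$. For the target actions $a\ne b$, take $e_a$ small and $P_a$ close to the point mass on the second cell. By $(\ast)$, no nonzero separating polynomial has degree at most $K-1$.

Apply Lemma 3 with $r=K-1$, at $\lambda=1-\epsilon$. The resulting priors have $\bar\theta_0\le2\epsilon$ and $\bar\theta_1\ge(1-\epsilon)^3$.

**Double robustness.** Use two cells, with $f$ unrestricted. Let $G_0(f)=f$ and $G_1(f)=Q=(\epsilon,1-\epsilon)$. Then $w\equiv1$ on $V_0$, and the target law is $Q$ on $V_1$. Condition (4) holds when $f=P_a=Q$ and the $e_a$ are small.

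By $(\ast)$, a separating polynomial of degree at most $K$ is multilinear in $p_1,\dots,p_K$ and does not involve $f$. It thus equals $e_1\cdots e_K\,M(\mu)$, where $\mu_a=P_a(\text{far})$ and $M$ is affine in each $\mu_a$.

Every $\mu\in(0,1)^K$ occurs in $V_0$: take $f=\sum_a\pi_aP_a$ and small $e_a$. So $M\ge0$ on this cube. The point $\mu=(1-\epsilon,\dots,1-\epsilon)$ also occurs in $V_1$, so $M$ vanishes there. This value is the average of $M$ over the vertices of a small cube centred at the point. Hence $M$ vanishes at all those vertices, and $M\equiv0$.

Apply Lemma 3 with $r=K$, at $f=(1-\epsilon,\epsilon)$. The priors have $\bar\theta_0\le2\epsilon$ and $\bar\theta_1=1-\epsilon$.

**Weights, $K=1$.** In the preceding construction, replace $\nu_1$ by the point mass at its mean. First moments still agree, and the target law in world 1 is still $Q$. World 1 now has a single weight function, which we list together with $w\equiv1$.

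In each case, let $\eta$ be the smallest $e_a$, $1\le a\le K$, over the two finite supports. Since $g<\alpha$ and $\delta<1-\alpha$, Lemma 2 applies for small $\epsilon$. Taking the smaller of the values of $\eta$ for W and DR proves (a).

**Part (b).** Put $k=k_{\rm L}$, so that $g<\tau_{k-1}$. Choose

$$0<\theta_0<\alpha-g,\qquad\alpha<\theta_1<1,\qquad\theta_1-\theta_0<\tau_{k-1}.$$

Use two cells and only the actions $1,\dots,K$. Let $V_i$ consist of the positive types with target law $Q_i=(1-\theta_i,\theta_i)$. The entries of a type sum to one, so a separating polynomial of degree at most $k-1$ can be written as a homogeneous polynomial $\Phi$ of degree $k-1$ in these entries.

Let $\bar Q=\min(Q_0,Q_1)/(1-\theta_1+\theta_0)$, a probability vector. Any set $T$ of $k-1$ actions has

$$\pi(T)\le1-\tau_{k-1}<1-\theta_1+\theta_0.$$

Consider a joint law supported on $T$, with $P_a$ near $\bar Q$ for each $a\in T$. Then $\sum_{a\in T}\pi_aP_a<Q_i$ entrywise for both $i$. Give each action outside $T$ the cell law

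$$\Big(Q_i-\sum_{a\in T}\pi_aP_a\Big)\Big/\big(1-\pi(T)\big)$$

and a behavioural probability tending to zero. This shows that the joint law lies in both closures.

By homogeneity, $\Phi$ vanishes on an open subset of the coordinate subspace belonging to $T$, and hence on that whole subspace. Each monomial involves at most $k-1$ actions, so $\Phi\equiv0$. Lemmas 3 and 2 now apply with any $\delta<1-\alpha/\theta_1$. $\square$

### A.4 Proof of Proposition 3

We use two cells. By Lemma 2, it suffices to construct suitable priors with $\bar\theta_0<\alpha<\bar\theta_1$. A lower bound for one pair $(g,\delta)$ also holds for all smaller pairs.

**A line of types.** Let $K\ge2$. Choose distinct nonzero numbers $d_1,\dots,d_K$ with

$$\sum_a\pi_ad_a=0,\qquad\sum_ad_a\le0,\qquad(K+1)|d_a|\le\xi.$$

A generic vector satisfying the first condition works after rescaling and a possible change of sign. Put $D(t)=\prod_a(1+d_at)$.

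Let $h$ be any polynomial of degree at most $K$ with $h(0)=0$. Partial fractions give coefficients $c_a$ such that

$$\frac{h(t)}{D(t)}=\sum_a\frac{\pi_ac_at}{1+d_at}.$$

Given $\lambda\in\mathbb R$, choose $\beta$ with $\sum_a\pi_a(\beta d_a^2+c_a)=\lambda$. For $t\in[0,K+1]$, define a type $p(t)$ by

$$e_a=\pi_a(1+d_at),\qquad P_a(\text{far})=\alpha+\kappa\Big(\beta d_a+\frac{c_at}{1+d_at}-m\Big).$$

Here $m$ is chosen below, and $\kappa\ne0$ is small enough that these probabilities lie in $(0,1)$. The $e_a$ sum to one and satisfy $e_a\ge(1-\xi)\pi_a$. Every entry of $p(t)$ is affine in $t$. The probabilities of the far cell under the target and behavioural policies are, respectively,

$$\theta(t)=\alpha+\kappa\Big(\frac{h(t)}{D(t)}-m\Big),\qquad z(t)=\alpha+\kappa(\lambda t-m).$$

Let $J\sim\mathrm{Bin}(k,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $p(J)$ given that $J$ is even and odd, respectively. The $k$-th finite difference annihilates polynomials of degree below $k$, so these priors have equal moments up to degree $k-1$.

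**Weights and laws.** Take $k=K$, $\lambda=0$, $m=1/2$ and $\kappa>0$. Let $h$ interpolate the values $D(j)\mathbf 1\{j\text{ odd}\}$ at $j=0,\dots,K$. Then $z=\alpha-\kappa/2$ in both worlds. Also $\theta=\alpha-\kappa/2$ throughout world 0, and $\theta=\alpha+\kappa/2$ throughout world 1. Each world therefore has a single target law and a single weight function.

**Double robustness.** Take $k=K+1$ and $\lambda=1$, and put

$$m_0=\mathbb E_0J,\qquad m_1=\frac{\mathbb E_0[JD(J)]}{\mathbb E_0D(J)}.$$

The function $\log D$ is strictly concave, with derivative $\sum_ad_a\le0$ at zero. So $D$ is strictly decreasing on $[0,K+1]$. Since $J$ is not constant in world 0, this gives $m_1<m_0$.

For $j=0,\dots,K+1$, prescribe $h(j)=jD(j)$ at even $j$ and $h(j)=m_1D(j)$ at odd $j$. The $(K+1)$-th finite difference of these values is proportional to

$$\mathbb E_0[JD(J)]-m_1\mathbb E_1D(J).$$

This is zero, because $D$ has degree $K$ and so $\mathbb E_1D(J)=\mathbb E_0D(J)$. The interpolant $h$ therefore has degree at most $K$, and $h(0)=0$.

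In world 0 we have $\theta=z$, so $w\equiv1$. In world 1, $\theta$ is constant. Taking $m=(m_0+m_1)/2$ and $\kappa<0$ gives $\bar\theta_0<\alpha<\bar\theta_1$.

**The case $K=1$.** There is a spare action, and $k_{\rm W}=k_{\rm DR}=2$. Let $\nu_0$ be uniform on two types whose outcomes do not depend on the action, so that $w\equiv1$. The first has $e_1=1$ and far probability $\theta_0+\kappa$. The second has $e_1=1-\xi$ and far probability $\theta_0-\kappa$.

Let $\nu_1$ be the point mass at their average. First moments agree, and world 1 has a single target law and a single weight function. Moreover,

$$\bar\theta_0=\theta_0,\qquad\bar\theta_1=\theta_0+\frac{\kappa\xi}{2-\xi}.$$

Taking $\kappa>0$ small and $\theta_0=\alpha-\kappa\xi/(4-2\xi)$ completes the proof. $\square$
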